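# The Price of an Unknown Horizon in Initializing Balanced Polya Contagion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a one-time allocation of curing resources can perform in the Polya network contagion process when the time $n$ at which infection is measured is unknown. We assume balanced reinforcement, in which each node adds the same fixed amount after a red or a black draw, and we take the worst case over networks and budgets. Fix a bound $\delta$ on the ratio of reinforcement to initial red mass in each super urn. The policy of Harrington, Alajaji and Gharesifard, which minimizes the infection rate at time one, then has worst-case ratio $(\frac14+o(1))(\delta n)^{3/2}$ to the optimum at time $n$. The best ratio that a single initialization can guarantee at all times is $n^{(2+o(1))\ln\ln\ln n/\ln\ln n}$. The constant $2$ becomes $1$ if $n$ is a known upper bound on the horizon. With no bound on $\delta$, ratios $\gamma_1,\gamma_2,\dots$ can be guaranteed simultaneously if and only if $\sum_n\gamma_n^{-1/n}\le1$. Finally, with uniform red balls and equal budgets, we construct a sequence of networks on which the infection rate of the one-step policy tends to one while the optimum tends to zero.

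**Index Terms.** Network epidemics; Polya urns; initialization policies; unknown horizon; simultaneous approximation.

## I. Introduction

Allocating a limited curing budget is a central problem in the control of network epidemics; see [1] for a survey. The best allocation may depend on when its effect is assessed. This has been shown for voter dynamics by Brede, Restocchi and Stein [2], through star networks, mean-field analysis and simulation. It has also been observed for other opinion models [3].

The Polya network contagion process was introduced by Hayhoe, Alajaji and Gharesifard [4], who studied its curing in [5]. Each node holds red (infected) and black (healthy) balls. It repeatedly draws from the pooled urns of its neighbourhood and reinforces its own urn with the colour drawn. Harrington, Alajaji and Gharesifard [6] posed the problem of placing a budget of black balls initially so as to minimize the average infection rate $\tilde I_n$ at time $n$. Their benchmark policy minimizes the proxy $\tilde I_1$, and neither it nor their heuristics depend on $n$. They saw the benchmark overtaken in one simulation and suggested that the optimal policy changes with $n$. To our knowledge, the resulting loss has not been quantified.

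In this paper, we determine that loss and how far any horizon-free policy can reduce it. We assume balanced, time-invariant reinforcement, as in the initialization trials of [6]. The ratio of reinforcement to initial red mass in each super urn is at most $\delta$. Put
$$L_n=1+\delta(n-1),\qquad \Lambda(n)=\frac{\ln n\,\ln\ln\ln n}{\ln\ln n}.$$
Over all networks and budgets, the worst ratio of the one-step policy to the optimum lies between $\frac14L_n^{3/2}$ and $\frac14L_n^{3/2}+L_n$ (Theorem 1).

Our main result is that this polynomial loss can be avoided, although a superpolylogarithmic loss cannot. For fixed $\delta$, the best guarantee is $e^{(1+o(1))\Lambda(n)}$ if the horizon is known to be at most $n$. It is $e^{(2+o(1))\Lambda(n)}$ at horizon $n$ if nothing is known (Theorem 2). When $\delta$ is unrestricted, we characterize the achievable guarantees exactly (Theorem 3).

All our lower bounds use connected undirected networks with identical red mass and reinforcement at every node. We also impose the remaining condition of the trials in [6], namely equal red and black budgets (Theorem 4). The one-step policy then has the same asymptotic worst case, and the lower bound for horizons up to $n$ persists with $\frac12$ in place of $1$. Our networks are very large, and we do not try to minimize their size.

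The upper bounds mix optimizers chosen at geometrically spaced objective values. This is a familiar device in simultaneous optimization; see Goel and Meyerson [7]. The main work here is to determine how much mixing costs in a Polya network and to build networks that force this cost.

Section II describes the model, and Section III develops the networks used in the lower bounds. Sections IV and V treat the one-step policy and general horizon-free policies. Section VI considers equal budgets, and Section VII concludes.

## II. Polya Network Contagion

### A. The Process

Let $\mathcal G=(V,\mathcal E)$ be a connected undirected graph on $N$ nodes, and let $\mathcal N_i'$ consist of $i$ and its neighbours. Node $i$ starts with red mass $R_i\ge0$ and black mass $B_i\ge0$. As in [6], these are real numbers. A bar denotes summation over $\mathcal N'_i$, and we assume $\bar R_i>0$.

At each time $t\ge1$, every node $i$ draws from its *super urn*, the union of the urns in $\mathcal N_i'$. The draws are conditionally independent given the past, and $Z_{i,t}=1$ if the draw is red. Node $i$ then adds mass $\Delta_i>0$ of the drawn colour to its own urn. The average infection rate is
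$$\tilde I_n(\mathbf B)=\frac1N\sum_{i\in V}P(Z_{i,n}=1).$$

An *instance* consists of $\mathcal G$, the $R_i$, the $\Delta_i$ and a budget $\mathcal B_b>0$. It is a *$\delta$-instance* if $\delta_i:=\bar\Delta_i/\bar R_i\le\delta$ for all $i$. It is a *uniform* $\delta$-instance if $R_i=R$ and $\Delta_i=\delta R$ for all $i$. An initialization $\mathbf B\ge0$ is *feasible* if $\sum_iB_i\le\mathcal B_b$. Let $\tilde I_n^\star$ be the minimum of $\tilde I_n$ over feasible initializations.

**Problem 1 (Horizon-Free Initialization):** Find one feasible $\mathbf B$ for which the ratios
$$\varrho_n(\mathbf B)=\tilde I_n(\mathbf B)/\tilde I_n^\star$$
are small at all horizons of interest.

### B. Expected Dynamics

Put $u_i=\bar B_i/\bar R_i$ and $p_i(t)=P(Z_{i,t+1}=1)$. Let $W$ be the stochastic matrix with $W_{ij}=\Delta_j/\bar\Delta_i$ for $j\in\mathcal N_i'$. The total mass of each super urn is deterministic. Taking expectations, as is done for complete networks in [4], gives
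$$p_i(t)=\frac{y_i(t)}{1+u_i+\delta_it},\qquad y_i(t)=1+\delta_i\sum_{v=0}^{t-1}(Wp(v))_i. \tag{1}$$

**Lemma 1:** In a $\delta$-instance, the following hold.

(a) $\tilde I_n$ is convex and nonincreasing in $\mathbf B$, and $\tilde I_n(\sigma\mathbf B)\le\sigma^{-n}\tilde I_n(\mathbf B)$ for $0<\sigma\le1$.

(b) $1/(L_n+u_i)\le p_i(n-1)\le L_n/(L_n+u_i)$.

(c) $L_n\tilde I_n(\mathbf B)$ is nondecreasing in $n$, and $\min_i(1+u_i)^{-1}\le\tilde I_n(\mathbf B)\le L_n\tilde I_1(\mathbf B)$.

*Proof:* By (1), $p_i(n-1)$ is a nonnegative combination of products of at most $n$ factors $(1+u_j+\delta_jv)^{-1}$. Each factor is nonincreasing and log-convex in $\mathbf B$. It grows by at most $1/\sigma$ when $\mathbf B$ is scaled by $\sigma$. This proves (a).

Part (b) follows from $1\le y_i(t)\le1+\delta_it$, and it implies the upper bound in (c). Both $y_i(t)$ and $(1+\delta t)/(1+u_i+\delta_it)$ are nondecreasing in $t$, which gives the monotonicity. Finally, $p_i(t)$ is a weighted average of $(1+u_i)^{-1}$ and earlier values $p_j(v)$, so the lower bound follows by induction. ∎

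By convexity, a randomized initialization does no better in expectation than its mean. Our lower bounds therefore cover randomized policies too.

The *one-step policy* $\hat{\mathbf B}$ is any feasible minimizer of $\tilde I_1=\frac1N\sum_i(1+u_i)^{-1}$. By strict convexity, all minimizers have the same vector $u$, and hence the same infection rates at all times.

## III. Layered Networks

We first introduce two simple systems and show that networks can imitate them.

### A. Realization

A *layered system* has a parameter $\delta>0$, a budget $\beta>0$ and finitely many classes $c$. Each class has a mass $m_c>0$ and a successor $c^+$. Following successors always leads to a *root*, a class with $c^+=c$. An allocation $x\ge0$ spends $m_cx_c$ on class $c$, and is feasible if it spends at most $\beta$ in total. Define
$$p_c(t)=\frac{1+\delta\sum_{v<t}p_{c^+}(v)}{1+x_{c^+}+\delta t},\qquad F_t(x)=\sum_cm_c\,p_c(t). \tag{2}$$
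If $c^+$ is a root, then $p_c(t)=1/(1+x_{c^+})$ for all $t$.

For $0\le\pi\le1$, let $f_\pi(t;\emptyset)=\pi$ and
$$f_\pi(t;x_1,\dots,x_k)=\frac{1+\delta\sum_{v<t}f_\pi(v;x_2,\dots,x_k)}{1+x_1+\delta t}. \tag{3}$$
We write $f=f_1$. A *chain system* has a parameter $\delta$, a budget $\beta$ and finitely many chains $a$. Each chain has a weight $w_a>0$, a length $k_a\ge1$ and a positive unit price for each entry $x_{a,j}\ge0$. Its objective is
$$F_t(x)=\sum_aw_af(t;x_{a,1},\dots,x_{a,k_a}).$$
In either kind of system, $F_t^\star$ denotes the feasible minimum of $F_t$.

**Lemma 2 (Realization):** Fix a layered or chain system, $R>0$, $n\ge1$ and $0<\eta<1$. There are a uniform $\delta$-instance with $R_i=R$ and a constant $\kappa>0$ such that:

(a) $\tilde I^\star_{t+1}\le(1+\eta)\kappa F_t^\star$ for all $t<n$.

(b) For each feasible $\mathbf B$, some feasible $x$ satisfies $\tilde I_{t+1}(\mathbf B)\ge(1-\eta)\kappa F_t(x)$ for all $t<n$. If $F_0$ has a unique feasible minimizer $\hat x$, we may take $x=\hat x$ when $\mathbf B=\hat{\mathbf B}$.

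For a layered system, we may take $\kappa=1/\sum_cm_c$ and $\mathcal B_b=\kappa\beta RN$.

*Proof:* Consider a layered system. Let $d_c$ be the distance from $c$ to its root, let $d=1+\max_cd_c$, and let $q$ be a large integer. Set $\omega(c,c^+)=\omega(c^+,c)=q^{d-d_c}$, and set $\omega(c,c')=1$ for all remaining pairs.

The nodes are the triples $(c,j,z)$ with $1\le j\le\lceil qm_c\rceil$ and $z\in\mathbb Z/(2q^d+1)\mathbb Z$. Join distinct nodes $(c,j,z)$ and $(c',j',z')$ when $z$ and $z'$ are at cyclic distance at most $\omega(c,c')$. This graph is undirected and connected. Take $\kappa$ and $\mathcal B_b$ as in the statement.

Shifts of $z$ and permutations of $j$ within a class are automorphisms, and together they act transitively on each class. By convexity, averaging $\mathbf B$ within classes increases no $\tilde I_{t+1}$. It therefore suffices to consider initializations that are constant on classes. We parametrize both these and the allocations $x$ by the shares of the budget spent on the classes. The shares range over a fixed compact set.

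The super urn of a node in class $c$ contains $\lceil qm_{c'}\rceil(2\omega(c,c')+1)$ nodes of class $c'$. For $c'\ne c^+$ we have $\omega(c,c')\le\omega(c,c^+)/q$. Thus the fraction of its nodes lying in $c^+$ tends to one as $q\to\infty$. Also $B_i/R\to x_c$ for $i$ in class $c$, uniformly in the shares. Comparing (1) with (2), induction on $t$ shows that $\tilde I_{t+1}/\kappa\to F_t$ uniformly.

Each $F_t$ is continuous and positive, so (a) and the first part of (b) hold for large $q$. Under uniform convergence on a compact set, minimizers converge to the unique minimizer of the limit. This gives the rest of (b).

For a chain system, represent chain $a$ by a path of classes. It starts with a head of mass $H^2w_a$, followed by $k_a$ classes whose masses are the prices. All paths end in a common root of mass $H$. The root entry is at most $\beta/H$. Hence, as $H\to\infty$, the layered objective divided by $H^2$ converges uniformly to the chain objective. Spending on heads or on the root has no effect in the limit, so a minimizer of the limiting $F_0$ spends nothing there. Choose $q$ large for each $H$ and apply the preceding argument. ∎

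### B. Chain Estimates

**Lemma 3:** Let $\bar x$ be the mean of $x_1,\dots,x_k$, and let $\xi>0$. Then
$$f_\pi(t;x_1,\dots,x_k)\ge\pi\binom tk\Big(\frac{\delta}{1+\bar x+\delta t}\Big)^k, \tag{4}$$
$$f_\pi(t;\underbrace{\xi,\dots,\xi}_{k})\le\frac1\xi+\frac{\pi}{k!}\ln^k\Big(1+\frac{\delta t}\xi\Big). \tag{5}$$

*Proof:* Expand (3) and keep the terms containing $\pi$. There is one for each sequence $t=v_0>v_1>\dots>v_k\ge0$. Each is at least $\pi\delta^k/\prod_j(1+x_j+\delta t)$, so the AM–GM inequality gives (4).

For (5), put $\alpha(v)=\delta/(1+\xi+\delta v)$. Subtracting $1/(1+\xi)$ from both sides of (3) and iterating gives
$$f_\pi(t;\xi,\dots,\xi)-\frac1{1+\xi}=\Big(\pi-\frac1{1+\xi}\Big)\sum_{t=v_0>\dots>v_k\ge0}\ \prod_{j=1}^k\alpha(v_{j-1}).$$
Since $\alpha(v_{j-1})\le\alpha(v_j+1)$, the sum is at most $(\sum_{v=1}^t\alpha(v))^k/k!$. Finally, $\sum_{v=1}^t\alpha(v)\le\ln(1+\delta t/\xi)$. ∎

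## IV. The One-Step Policy

The proxy $\tilde I_1$ can err in two ways. It ignores the reinforcement that a node will receive from its neighbours, which can cost a factor $L_n$. It also misjudges the marginal value of black balls, which can cost a further factor of order $\sqrt{L_n}$.

**Theorem 1 (Worst Case of the One-Step Policy):** For all $\delta>0$ and $n\ge2$,
$$\tfrac14L_n^{3/2}\le\sup\varrho_n(\hat{\mathbf B})\le\tfrac14L_n^{3/2}+L_n.$$
The supremum may be taken over all $\delta$-instances or over the uniform ones.

*Proof:* Write $L=L_n$, $\mu=L^{-1/2}$ and $C=1+\sqrt L/4$. We claim that for $a,b\ge0$,
$$\frac1{L+a}\le\frac C{L+b}+\mu\frac{b-a}{(1+a)^2}. \tag{6}$$
If $b\ge a$, put $z=(L+b)/(L+a)$. The right side multiplied by $L+a$ is at least
$$C/z+\mu(z-1)\ge2\sqrt{C\mu}-\mu=\sqrt{1+4\mu}-\mu\ge1.$$
If $b<a$, then
$$\frac{a-b}{(1+a)^2}\le\frac1{4(1+b)}\le\frac L{4(L+b)},$$
so the right side of (6) is at least $1/(L+b)$. This proves the claim.

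Let $\hat u$ correspond to $\hat{\mathbf B}$, and $u$ to any feasible $\mathbf B$. First-order optimality gives $\sum_i(u_i-\hat u_i)/(1+\hat u_i)^2\le0$. Summing (6) and using Lemma 1(b), we obtain
$$\tilde I_n(\hat{\mathbf B})\le\frac LN\sum_i\frac1{L+\hat u_i}\le\frac{LC}N\sum_i\frac1{L+u_i}\le LC\,\tilde I_n(\mathbf B).$$

For the lower bound, let $b=2/\sqrt L$ and $X\ge2$. Take two chains of length two. The first has weight $4$ and prices $(1,1/X)$. The second has weight $bX$ and prices $(b/X,1/X)$. The budget is $1+b(X-1)/X$.

The allocation $\hat x=((1,0),(X-1,0))$ spends the budget and uniquely minimizes $F_0$ plus total spending. It is therefore the unique feasible minimizer of $F_0$. Since $f(v;0)=1$ for all $v$,
$$F_{n-1}(\hat x)\ge\frac{bXL}{L+X-1}\longrightarrow2\sqrt L\qquad(X\to\infty).$$
The allocation $((0,bX/4),(X/b,bX/4))$ is also feasible, and its value of $F_{n-1}$ tends to $4/L+b^2=8/L$. Lemma 2 completes the proof. ∎

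## V. Horizon-Free Policies

We now allow any initialization. A natural choice divides the budget among the optimizers for several horizons, so we first bound the cost of dividing a budget.

### A. Diluting the Budget

Lemma 1(a) allows a loss of $K^n$ when $\mathbf B$ is replaced by $\mathbf B/K$. For fixed $\delta$, the loss is far smaller.

**Lemma 4 (Dilution):** Fix $\delta>0$. As $n\to\infty$,
$$\ln\frac{\tilde I_\tau(\mathbf B/K)}{\tilde I_\tau(\mathbf B)}\le(1+o(1))\frac{\ln n}{\ln\ln n}\ln(8K),$$
uniformly over $\delta$-instances, initializations $\mathbf B$, horizons $\tau\le n$ and integers $1\le K\le(\ln\ln n)^3$.

*Proof:* Fix $\epsilon>0$ and put $k=\lceil(1+\epsilon)\ln n/\ln\ln n\rceil$. For large $n$,
$$L_n\sum_{j>k}\frac{(2K)^j}{j!}\le L_n\Big(\frac{2eK}k\Big)^k\le1. \tag{7}$$
Let $t=\tau-1$, and use primes for quantities associated with $\mathbf B/K$. The denominators in (1) shrink by at most a factor $K$. It therefore suffices to prove
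$$y'(t)\le2(1+\delta)(8K)^ky(t). \tag{8}$$
Vector and matrix inequalities are entrywise. If $t<4k$, then (8) follows from $y_i'(t)\le1+4k\delta$ and $y_i(t)\ge1$. Assume $t\ge4k$.

Let $D=\operatorname{diag}(\delta_i)$, $G_v=\operatorname{diag}((1+u_i+\delta_iv)^{-1})$ and $M_v=DWG_v$. Then $y(v+1)=(I+M_v)y(v)$. The matrices $M_v$ are nonnegative and nonincreasing in $v$, and $M_v'\le KM_{Kv}$. For $v\ge1$, it follows that
$$I+M'_v\le(I+M_{Kv})(I+M_{Kv-1})\cdots(I+M_{K(v-1)+1}).$$
Since $y'(1)\le(1+\delta)y(1)$, we obtain
$$y'(t)\le(1+\delta)\,y(Kt). \tag{9}$$

It remains to compare the times $t$ and $Kt$. Put $h=\lceil t/2\rceil$ and $M=M_h$. We have $M_v\le M$ for $v\ge h$, and $M_v\ge M/2$ for $h\le v<t$. Hence
$$y(Kt)\le(I+M)^{Kt}y(h)\le\sum_{j\ge0}\frac{(Kt)^j}{j!}M^jy(h),$$
$$y(t)\ge(I+M/2)^{t-h}y(h)\ge\sum_{j\le k}\frac{(t/8)^j}{j!}M^jy(h).$$
The last step uses $t-h-k+1\ge t/4$.

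The rows of $G_hDW$ sum to at most $1/h$. Thus, for $j\ge1$,
$$M^jy(h)=DW(G_hDW)^{j-1}p(h)\le\delta h^{1-j}\mathbf 1\le L_n(2/t)^j\mathbf 1.$$
By (7), the terms with $j>k$ contribute at most $\mathbf 1$ to the bound on $y(Kt)$. Therefore
$$y(Kt)\le(8K)^ky(t)+\mathbf 1\le2(8K)^ky(t).$$
Together with (9), this proves (8). ∎

### B. Competing Chains

We next build $K$ chains, each of which needs a large share of the budget at its own horizon. They form $r$ groups of $s$ chains, and different groups act on very different time scales.

**Lemma 5:** Let $s\ge3$, $r\ge1$ and $k_1,\dots,k_r\ge2$ be integers, and put $K=rs$. For $1\le g\le r$ and $1\le a\le s$, define
$$w_{g,a}=k_g!\,K^{2ak_g},\qquad t_{g,a}=\lceil1/\delta\rceil K^{3a}w_{g,s}.$$
Suppose that $w_{g,s}\le K^{k_{g'}}$ whenever $g<g'$. Then there is a chain system in which every feasible $x$ satisfies, for some $(g,a)$,
$$\frac{F_{t_{g,a}}(x)}{F^\star_{t_{g,a}}}\ge\frac{(K/12)^{k_g}}{2K}.$$

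*Proof:* Take budget $1$. Give chain $(g,a)$ length $k_g$, weight $w_{g,a}$ and all prices equal to $1/(k_gK\delta t_{g,a})$. Spending $\sigma$ on this chain makes its mean entry $\sigma K\delta t_{g,a}$.

Under $x$, some chain $(g,a)$ receives at most $1/K$. Write $t=t_{g,a}$ and $k=k_g$. Since $\delta t\ge1$ and $t\ge2k$, (4) gives
$$F_t(x)\ge w_{g,a}\frac{(t/2)^k}{k!\,(3t)^k}=K^{2ak}6^{-k}.$$

For comparison, spend $1/2$ on this chain and $1/(2K)$ on every other chain, evenly along each chain. Put $T=(2K^{2a-1})^k$, so that $T\ge K^k$. We show that every chain $(g',c)$ then contributes at most $2T$ to $F_t$.

If $g'<g$, the contribution is at most $w_{g',s}\le T$, because $f\le1$. Otherwise, apply (5) with the common entry $\xi\ge\delta t_{g',c}/2$ of the chain. The contribution is at most
$$\frac{w_{g',c}}{\xi}+Y^{k_{g'}}\le1+Y^{k_{g'}},\qquad Y=K^{2c}\ln(1+\delta t/\xi).$$
There are four cases.

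1. If $(g',c)=(g,a)$, then $\delta t/\xi=2/K$, so $Y\le2K^{2a-1}$.
2. If $g'=g$ and $c=a+j$ with $j\ge1$, then $\delta t/\xi=2K^{-3j}$, so $Y\le2K^{2a-j}$.
3. If $g'=g$ and $c=a-j$ with $j\ge1$, then $\ln(1+2K^{3j})\le4j\ln K\le2K^j$, so $Y\le2K^{2a-j}$.
4. If $g'>g$, then $w_{g,s}/w_{g',s}\le K^{-(2s-1)k_{g'}}\le K^{-3s}$, so $Y\le2K^{3a-c-3s}\le1$.

Thus $F_t^\star\le2KT$, and the result follows. ∎

### C. Sharp Rates

**Theorem 2 (Price of an Unknown Horizon):** Fix $\delta>0$.

(a) As $n\to\infty$,
$$\sup\ \min_{\mathbf B}\ \max_{\tau\le n}\varrho_\tau(\mathbf B)=e^{(1+o(1))\Lambda(n)}.$$
The minimum is over feasible initializations. The supremum may be taken over all $\delta$-instances or over the uniform ones.

(b) Every $\delta$-instance has a single feasible $\mathbf B$ with $\varrho_n(\mathbf B)\le e^{(2+o(1))\Lambda(n)}$ as $n\to\infty$, where the $o(1)$ depends only on $\delta$ and $n$.

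(c) For all $\epsilon>0$ and $n_0$, there is a uniform $\delta$-instance in which every feasible $\mathbf B$ has $\varrho_n(\mathbf B)\ge e^{(2-\epsilon)\Lambda(n)}$ for some $n\ge n_0$.

*Proof:* We begin with the upper bounds. Let $\mathbf B^{(\tau)}$ be optimal at horizon $\tau$, and put $\psi(\tau)=\ln(L_\tau\tilde I_\tau^\star/\tilde I_1^\star)$. By Lemma 1(c), $\psi$ is nondecreasing, tends to infinity and satisfies $0\le\psi(\tau)\le2\ln L_\tau$. The same lemma gives
$$\varrho_\tau(\mathbf B^{(\tau')})\le e^{\psi(\tau')-\psi(\tau)}\qquad(\tau\le\tau'). \tag{10}$$

For (a), split $[0,2\ln L_n]$ into $K=\lceil\ln\ln n\rceil$ intervals of equal length. For each interval containing some $\psi(\tau)$ with $\tau\le n$, let $\tau_j$ be the last such horizon. Take $\mathbf B=\sum_j\mathbf B^{(\tau_j)}/K$. Monotonicity in $\mathbf B$, Lemma 4 and (10) give, for all $\tau\le n$,
$$\ln\varrho_\tau(\mathbf B)\le\frac{2\ln L_n}K+(1+o(1))\frac{\ln n}{\ln\ln n}\ln(8K)=(1+o(1))\Lambda(n).$$

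For (b), use the intervals $[e^{\sqrt{j-1}}-1,\,e^{\sqrt j}-1)$ for $j\ge1$. Each contains $\psi(\tau)$ for only finitely many $\tau$. Let $\tau_j$ be the last of these, if there is one. Put $K_j=\lceil Cj\ln^2(j+1)\rceil$, with an absolute constant $C$ such that $\sum_j1/K_j\le1$. Take $\mathbf B=\sum_j\mathbf B^{(\tau_j)}/K_j$.

If $\psi(n)$ lies in the $j$th interval, then $\sqrt j\le1+\ln(1+2\ln L_n)$. Hence $K_j\le(\ln\ln n)^{2+o(1)}$. The interval has length at most $e^{\sqrt j}/\sqrt j=O(\ln n/\ln\ln n)$. Lemma 4 and (10) now give (b).

For the lower bound in (a), fix $0<\epsilon<1$ and apply Lemma 5 with
$$r=1,\qquad s=\Big\lfloor\frac{\ln\ln n}{(\ln\ln\ln n)^2}\Big\rfloor,\qquad k_1=\Big\lfloor\frac{(1-\epsilon)\ln n}{\ln\ln n}\Big\rfloor. \tag{11}$$
Since $s\ln s=o(\ln k_1)$, we have $\ln t_{1,s}\sim k_1\ln k_1\sim(1-\epsilon)\ln n$. All the times $t_{1,a}$ are therefore below $n$ for large $n$. The logarithm of the ratio in Lemma 5 is $(1-\epsilon+o(1))\Lambda(n)$. Apply Lemma 2 and let $\epsilon\downarrow0$.

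For (c), let $s\to\infty$, and take $r=s$ and $k_g=\lceil e^{s\ln^2s}\rceil s^{2g}$. Uniformly in $g$, we have $\ln k_g\sim s\ln^2s$ and $\ln w_{g,s}\sim k_g\ln k_g=o(s^2k_g)$. As $k_{g+1}=s^2k_g$, the hypothesis of Lemma 5 holds for large $s$. At each horizon $n=t_{g,a}+1$,
$$\ln n\sim k_g\ln k_g,\qquad\ln\ln n\sim\ln k_g,\qquad\ln\ln\ln n\sim\ln s,$$
so $\Lambda(n)\sim k_g\ln s$. Since $K=s^2$, the logarithm of the ratio in Lemma 5 is $(2+o(1))\Lambda(n)$. All these horizons exceed $n_0$ for large $s$, and Lemma 2 completes the proof. ∎

### D. Unrestricted Reinforcement

Theorem 2 is asymptotic in $n$ for fixed $\delta$. Guarantees that must hold for every $\delta$ can be described exactly.

**Theorem 3 (Achievable Guarantees):** Let $\gamma_1,\gamma_2,\dots\in[1,\infty]$. Every instance has a feasible $\mathbf B$ with $\varrho_n(\mathbf B)\le\gamma_n$ for all $n$ if and only if
$$\sum_{n\ge1}\gamma_n^{-1/n}\le1.$$
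The same equivalence holds for uniform instances with $\delta$ unrestricted.

*Proof:* If the sum is at most one, then $\mathbf B=\sum_n\gamma_n^{-1/n}\mathbf B^{(n)}$ works by Lemma 1(a).

Conversely, fix $n$ and $0<\epsilon<1$. Let $X\to\infty$ and $\delta=X^{3n}$. Take budget $1$ and chains $a=1,\dots,n$, where chain $a$ has length $a$ and weight $X^{3a}$. Its last price is $1/(aX)$, and its other prices are $1/(a\delta X)$.

Suppose $x$ spends $\sigma_a$ on chain $a$. In (3), keep only the term with times $a-1,a-2,\dots,0$. The AM–GM inequality gives
$$F_{a-1}(x)\ge\frac{X^{3a}\delta^{a-1}}{\prod_{j=1}^a(1+x_{a,j}+\delta(a-j))}\ge\frac{X^{2a}}{(\sigma_a+n/X)^a}.$$

For comparison, spend $1-\epsilon$ on chain $a$ and $\epsilon/n$ on each other chain, evenly along each chain. A chain $b$ receiving $\sigma$ has entries $(\sigma\delta X,\dots,\sigma\delta X,\sigma X)$. Expanding (3) through its first $b-1$ entries bounds its value of $f$ at time $a-1$ by
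$$O(1/\delta)+(\sigma X)^{1-b}\sum_{a-1=v_0>\dots>v_{b-1}\ge0}f(v_{b-1};\sigma X).$$
The sum is empty for $b>a$, at most $1/(\sigma X)$ for $b=a$, and $O(1)$ for $b<a$. Consequently,
$$F^\star_{a-1}\le(1-\epsilon)^{-a}X^{2a}+O(X^{2a-1}).$$

Suppose the guarantees hold in every uniform instance. Lemma 2 with $\eta=\epsilon$ then supplies one feasible $x$ such that, for all $a\le n$,
$$\sigma_a+\frac nX\ge(1-\epsilon-o(1))\Big(\frac{1+\epsilon}{1-\epsilon}\,\gamma_a\Big)^{-1/a}.$$
Sum over $a$, and let $X\to\infty$, $\epsilon\downarrow0$ and $n\to\infty$ in that order. ∎

For example, the best common guarantee for horizons one and two is exactly $(3+\sqrt5)/2$.

## VI. Equal Budgets

The networks above have few black balls per node. The initialization trials of [6] instead use $R_i=10$, $\Delta_i=5$ and $\mathcal B_b=10N$. We now consider uniform instances with $\mathcal B_b=RN$, which include that setting. By (1), the uniform allocation gives $\tilde I_n=\frac12$ at every horizon. By Lemma 2, it suffices to build layered systems whose budget equals their total mass.

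Fix $\delta$, let $n\to\infty$, and write $L=L_n$, $\ell=\ln L$, $\lambda=L^{-0.6}$ and $J=\lceil1.1\ell\rceil$. Consider a path of classes $0\to1\to\dots\to J+1$ ending in a root. Given $m_0>0$ and $z_1\ge1$, set
$$z_j=\max\{1,L^{0.9}e^{-1.1j}\}\quad(2\le j\le J),\qquad z_{J+1}=\sqrt{2/\lambda},$$
$$m_j=\frac{m_{j-1}}{\lambda z_j^2}\quad(1\le j\le J),\qquad m_{J+1}=m_J.$$
The function $F_0+\lambda\sum_jm_jx_j$ separates over coordinates. Its unique minimizer is $\hat x_0=0$ and $\hat x_j=z_j-1$ for $j\ge1$. Hence $\hat x$ is the unique feasible minimizer of $F_0$ whenever the budget equals its spending.

The next lemma shows that the tail of the path is very small, yet under $\hat x$ it keeps class $1$ infected.

**Lemma 6:** Uniformly in $m_0$ and $z_1$, we have $m_2=O(m_1L^{-1.2})$ and $\sum_{j\ge2}m_jz_j=O(m_1L^{-0.3})$. Under $\hat x$,
$$p_0(n-1)=(1-o(1))\frac L{L+\hat x_1}.$$

*Proof:* The bound on $m_2$ is immediate. The sequence $\ln m_j$ is convex for $2\le j\le J$, and for large $n$,
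$$\ln(m_J/m_2)=(0.66-0.81/1.1)\ell^2+O(\ell)<0.$$
So $m_j\le m_2$ for all $j\ge2$. Since $\sum_{j\ge2}z_j=O(L^{0.9})$, the second bound follows.

Let $A\phi(t)=\frac1t\sum_{v<t}\phi(v)$, with $A\phi(0)=0$. For $\theta=\pm0.1$, put $\phi_\theta(t)=\prod_{v=1}^t(1-\theta/v)$, which has order $(1+t)^{-\theta}$. Induction gives $\sum_{v<t}\phi_\theta(v)=t\phi_\theta(t)/(1-\theta)$, so $A\phi_\theta\le\phi_\theta/(1-\theta)$.

Put $h_j=1-p_j$. By (2), there is a constant $C=C(\delta)$ such that
$$h_{j-1}(t)=\frac{\hat x_j+\delta t\,Ah_j(t)}{1+\hat x_j+\delta t}\le C\hat x_j^{0.1}\phi_{0.1}(t)+Ah_j(t).$$
Iterate this for $2\le j\le J$, using $\hat x_j\le L^{0.9}e^{-1.1j}$ and $h_J\le1\le\phi_{-0.1}$. We obtain
$$Ah_1(n-1)=O\Big(L^{-0.01}\sum_{j\ge2}\Big(\frac{e^{-0.11}}{0.9}\Big)^j+L^{0.1}(1.1)^{-J}\Big).$$
This tends to zero because $e^{-0.11}<0.9$ and $1.1\ln1.1>0.1$. Substitution in (2) gives the formula for $p_0$. ∎

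**Theorem 4 (Equal Budgets):** Fix $R,\delta>0$. For each statement below, there is a sequence of uniform $\delta$-instances, indexed by $n$, with $R_i=R$ and $\mathcal B_b=RN$, for which it holds as $n\to\infty$.

(a) $\tilde I_n(\hat{\mathbf B})\to1$ and $\tilde I_n^\star\to0$.

(b) $\varrho_n(\hat{\mathbf B})\ge(\frac14-o(1))L_n^{3/2}$.

(c) Every feasible $\mathbf B$ has $\max_{\tau\le n}\varrho_\tau(\mathbf B)\ge e^{(1/2-o(1))\Lambda(n)}$.

*Proof:* (a) Use the path above with $m_0=1$ and $z_1\in[1/(2\lambda),2/\lambda]$, so that $m_1=O(\lambda)$. The total mass is $1+o(1)$, and $\hat x$ spends $1/(\lambda z_1)+o(1)$. By continuity, these agree for some $z_1$. Take their common value as the budget. Since $\hat x_1=o(L)$, Lemma 6 gives $F_{n-1}(\hat x)\to1$.

Spending the whole budget on class $2$ instead gives $p_1(v)\le Lm_2=O(L^{-0.8})$ for $v<n$. Then $p_0(n-1)\to0$, and the other classes have total mass $o(1)$. Thus $F^\star_{n-1}\to0$.

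(b) Take $m_0=2L^{-0.05}$ and $z_1=L^{1.05}$, so that $m_1=2L^{-1.55}$. The mass of this path and its spending under $\hat x$ are both $o(1)$. Add a second path $a\to a'\to a''$ ending in a root, with masses $\lambda z^2$, $1$ and $L^{-6}$, where $z\in[\frac32,\frac52]$.

The minimizer $\hat x$ of $F_0+\lambda\sum_cm_cx_c$ has $\hat x_{a'}=z-1$ and spends $O(L^{-2.7})$ on $a''$. Its total spending therefore equals the total mass for some $z=2+o(1)$. Take this value, which is $1+o(1)$, as the budget. Lemma 6 gives
$$F_{n-1}(\hat x)\ge(2-o(1))L^{-0.1}.$$

For comparison, set $x_{a''}=L^5$ and $x_2=L^{2.5}$, at cost $o(1)$, and spend the rest on class $1$. At times below $n$, we have $p_{a'},p_{a''}\le L^{-5}$ and $p_1\le L^{-1.5}$. Class $a$ then contributes at most $(1+o(1))\lambda z^2/L$ to $F_{n-1}$, and class $0$ contributes at most $(1+o(1))m_0m_1$. Both bounds equal $(4+o(1))L^{-1.6}$. The remaining classes contribute $O(L^{-1.85})$ by Lemma 6. Hence $F^\star_{n-1}\le(8+o(1))L^{-1.6}$, which proves (b).

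(c) Fix $0<\epsilon<\frac12$. Let $K$ be the value of $s$ in (11), and let $k=\lfloor(\frac12-\epsilon)\ln n/\ln\ln n\rfloor$. For $a\le K$, put
$$w_a=k!\,K^{2ak},\qquad w=w_K,\qquad t_a=\lceil1/\delta\rceil K^{3a}w^2.$$
Then $t_a<n$ for large $n$. Take $K$ paths into a common root of mass $1/w$. Path $a$ has a head of mass $2w_a/w$, followed by $k$ inner classes of mass $1/(kK\delta t_a)$ each. The inner classes have total mass at most $w^{-2}$. Let the budget be the total mass, which lies in $[2,3]$.

Each head follows (3) with $\pi=1/(1+x_{\rm root})$. Every feasible $x$ has $\pi\ge1/(4w)$ and spends at most $3/K$ on the inner classes of some path $a$. By (4),
$$F_{t_a}(x)\ge\frac{K^{2ak}10^{-k}}{2w^2}.$$

For comparison, fund the inner classes as in Lemma 5 and spend $1$ on the root, so that $\pi\le1/w$. Put $T=(2K^{2a-1})^k$. By (5) and cases 1–3 of that proof, each head contributes at most $2(1+T)/w^2$. The remaining classes contribute at most $2/w^2$. Thus $F_{t_a}^\star\le5KT/w^2$, and the ratio is at least $(K/20)^k/(10K)$. Its logarithm is $(\frac12-\epsilon+o(1))\Lambda(n)$, and $\epsilon$ is arbitrary. ∎

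## VII. Conclusion

For balanced, time-invariant reinforcement, we determined the worst-case cost of initializing a Polya contagion network without knowing the horizon. For fixed $\delta$, the one-step policy of [6] loses a factor of order $n^{3/2}$. Mixtures of finite-horizon optimizers reduce this to $n^{o(1)}$, and we found the sharp exponent both with and without an upper bound on the horizon. For unrestricted $\delta$, we characterized all achievable guarantees.

Three questions remain open. For uniform instances with equal budgets, our bounds only place the constant of Theorem 2(a) between $\frac12$ and $1$. We have not determined the loss as a function of the number of nodes. Finally, the dilution argument relies on the linearity of (1), and we do not know whether the same rates hold when red and black reinforcement differ.
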